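# Learning Continuous Models from Several Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural ordinary differential equations (ODE-Nets) describe continuous dynamics, but they are fitted to discrete data through a numerical integrator. A model can therefore fit the data exactly and still have the wrong vector field. For an integrator of order $p$, existing theory bounds this error by the training error plus $O(\Delta t^p)$, provided that the model is linear or analytic. We prove a stronger estimate for losses that use several consecutive lags of a regular time series, or steps with arbitrarily small jitter. For every consistent Runge–Kutta scheme and every model with Lipschitz constant at most $c/\Delta t$, the vector field error is at most a constant times the loss, plus $O(\Delta t^m)$. Here $m$ is the smoothness of the true system and may be far larger than $p$. The estimate holds for nonlinear systems in any dimension, with the ordinary squared loss on real data. It gives the rate $\Delta t^p$ for minimizers of the loss, together with a finite-sample bound. The exponent $m$ and the scale $1/\Delta t$ are optimal. For RK4, the estimate fails with a single step size, and also with almost every finite set of step sizes.

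## Introduction

Many physical processes obey a differential equation
$$
\frac{\mathrm dx}{\mathrm dt}=f(x),\qquad x\in\mathbb R^d,
$$
whose vector field $f$ is unknown. The data are pairs $(x,\phi_\tau(x))$, where $\phi_\tau$ is the flow of $f$. An ODE-Net [2] replaces $f$ by a network $g$, and trains $g$ so that a numerical step $\Phi^g_\tau(x)$ matches $\phi_\tau(x)$. The network can then learn to cancel the error of the integrator, in which case it predicts poorly at other step sizes [3,4].

Krishnapriyan, Queiruga, Erichson and Mahoney [1] proposed a convergence test that detects this behavior. They analyzed it for the scalar problem $f(x)=\lambda x$, $g(x)=wx$. Their Theorem 1 concerns a scheme of order $p$ and a suitably chosen parameter $w$ with zero loss at step $\Delta t$. It states that $\tilde w=w+\varepsilon$ satisfies
$$
|\tilde w-\lambda|\le C\Delta t^p+|\varepsilon|. \tag{1}
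$$
The linear problem, including its spurious minimizers, is studied further in [5,6].

For nonlinear systems, the closest result we know is due to Zhu, Jin, Zhu and Tang [7, Theorem 3.2]. They bound $|g-f|$ by $C\Delta t^p$ plus a multiple of the loss. They require $f$ and the learned network to be analytic and bounded on a complex ball, and they measure the loss in the supremum norm over complex states. For linear multistep methods there is a stability theory [8], and an estimate with a real loss that assumes factorial bounds on high derivatives of the network [9]. Other estimators avoid the integrator altogether [10,11]. Random integration times have been used as a regularizer in [12].

The Runge–Kutta estimates leave two difficulties. They exclude networks that are only Lipschitz, such as ReLU networks. They also contain a term $\Delta t^p$ that remains when the loss is zero. We address both by letting the step in the loss vary.

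Let $\nu$ be a probability law on a bounded interval $(0,\Theta]$, and let $\Omega\subset\mathbb R^d$ be bounded and open. Define the residual and the loss by
$$
r_g(x,\tau)=\frac{\Phi^g_\tau(x)-\phi_\tau(x)}{\tau},\qquad
\mathcal L_q(g)=\big(\mathbb E\,|r_g(x,\theta\Delta t)|^q\big)^{1/q}, \tag{2}
$$
where $x$ is uniform on $\Omega$ and $\theta\sim\nu$ is independent of $x$. We measure the error by
$$
\|e\|_{q,\rho}=\Big(\frac1{|\Omega|}\int_{\Omega_\rho}|e|^q\Big)^{1/q},\qquad
\Omega_\rho=\{x:\operatorname{dist}(x,\Omega^c)>\rho\}.
$$
For $q=\infty$, both quantities are essential suprema. The usual training setup has $\theta=1$.

**Definition 1 (Rich step law).** The law $\nu$ is *$K$-rich*, with parameters $N\in\{1,2,\dots\}$ and $\kappa\in(0,1]$, if there is a positive random variable $z$ such that
$$
\kappa\,\mathbb P(nz\in E)\le\nu(E)\quad\text{for all Borel sets }E\text{ and all }n=N,\dots,N+K-1.
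$$

The uniform law on the lags $1,\dots,K$ is $K$-rich. A law with a density is $K$-rich for every $K$.

Our main result is Theorem 1 in Methods. For every consistent Runge–Kutta scheme and every $m\ge1$, there is a $K$ with the following property. If $\nu$ is $K$-rich, $f\in C^m$ and $\Delta t$ is small, then
$$
\boxed{\ \|g-f\|_{q,\rho}\le C_1\,\mathcal L_q(g)+C_2\,\Delta t^m
\quad\text{for every }g\text{ with }\operatorname{Lip}(g)\le c/\Delta t,\ } \tag{3}
$$
where $1\le q\le\infty$ and $\rho=O(\Delta t\log(1/\Delta t))$. The order of the scheme does not appear. From (3) we derive a bound of the form (1) for nonlinear systems and Lipschitz networks, and a bound on the limiting error in the convergence test of [1].

The proof uses two existing ideas. One is Butcher's group of Runge–Kutta methods [13]. The other is the differencing argument known as PET induction, introduced by Bergelson [16] and developed for nilpotent groups by Leibman [17,18]. We combine them into an extrapolation formula whose accuracy requires only Lipschitz continuity of the network.

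## Results and Discussion

We first explain the mechanism on linear systems. We then describe what changes for Lipschitz networks, and give examples that mark the limits of (3).

### Example: Linear Systems

For an Euler-Net on the scalar problem, the residual at $x=1$ is
$$
r(\tau)=w-\frac{e^{\lambda\tau}-1}{\tau}.
$$
Training can make $r(\Delta t)=0$ with $w\ne\lambda$. The quantity of interest is $r(0)=w-\lambda$, and it can be estimated by extrapolation once $r$ is known to be small at several steps. For linear systems this gives a bound with no remainder and no restriction on the model.

**Proposition 1.** *Consider a consistent explicit $s$-stage scheme with stability polynomial $R$, and distinct numbers $\theta_0,\dots,\theta_s\in(0,\Theta]$. Let $A$ be a square matrix with $\Theta\Delta t\|A\|\le\log(3/2)$ in operator norm. Then every matrix $W$ of the same size satisfies*
$$
\|W-A\|\le C\max_{0\le j\le s}\frac{\|R(\tau_jW)-e^{\tau_jA}\|}{\tau_j},\qquad \tau_j=\theta_j\Delta t,
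$$
*where $C$ depends only on $\theta_0,\dots,\theta_s$.*

See Supplementary Note 5 for the proof. At $W=A$ the right side is $O(\Delta t^p)$. Hence every global minimizer of the right side is within $O(\Delta t^p)$ of $A$, and no assumption is needed about which root the optimizer selects.

### Extrapolation for Lipschitz Networks

If $g$ is only Lipschitz, then $r_g(x,\tau)$ need not be smooth in $\tau$, and polynomial extrapolation loses its accuracy. The remedy is to vary the state together with the step.

For example, take Heun's scheme and $f=1$ on the real line. Evaluating a function $F$ at the stages produces the average $Q_\tau F(x)=\frac12(F(x)+F(x+\tau))$. Every function satisfies
$$
F(x)=Q_\tau F(x)-Q_\tau F(x+\tau)+Q_{2\tau}F(x).
$$
For a general field $f$, the stage maps do not commute and depend nonlinearly on the step. Lemma 2 shows that a formula of this kind nevertheless exists, for every scheme and to every order.

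### Regularly and Irregularly Sampled Data

Regularly sampled trajectories already contain the pairs $(x_n,x_{n+k})$ for $k=1,\dots,K$, so (3) needs no finer measurements. Each pair must be predicted by one step of size $k\Delta t$. Rolling out $k$ steps of size $\Delta t$ would not help, since a model that is exact for one step is exact for every rollout. The bound applies however $g$ was trained, so it also covers models trained at a single lag and then evaluated at several.

For irregular data, any amount of jitter with a density is enough. For uniform jitter of relative width $\delta$, the constant $C_1$ grows at most polynomially in $1/\delta$. Jitter does not raise the order of the scheme, which agrees with the poor accuracy of the Euler-Net on irregular data in [1]. What (3) shows is that such inaccuracy must be visible in the loss.

### Three Limiting Examples

**Proposition 2.** *Let $\Omega$ be a unit cube, and let $\rho\to0$ as $\Delta t\to0$. In each setting below, there is no constant $C$ for which*
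$$
\|g-f\|_{2,\rho}\le C\mathcal L_2(g)+\mathcal R(\Delta t)
$$
*holds for all the indicated $f,g$ and all small $\Delta t$.*

*(a) The scheme is RK4, and $\nu$ is supported on finitely many points whose squares are linearly independent over $\mathbb Q$. The field $f$ is a certain fixed smooth field on $\mathbb R^3$, $\operatorname{Lip}(g)$ is at most a certain fixed constant, and $\mathcal R=o(\Delta t^2)$. If $\nu$ is a point mass, there are such models with zero loss and error of order $\Delta t^2$.*

*(b) The scheme is any consistent one and $\nu$ is arbitrary. The field $f$ ranges over the fields on $\mathbb R^2$ whose derivatives of orders $0,\dots,m$ are bounded by $2$, the model $g$ is constant, and $\mathcal R=o(\Delta t^m)$.*

*(c) The scheme is the explicit midpoint rule, $\nu$ is uniform on $[1/2,1]$, and $f=0$ on $\mathbb R$. The models satisfy $\operatorname{Lip}(g)\le\Lambda(\Delta t)/\Delta t$ for a given $\Lambda(\Delta t)\to\infty$, and $\mathcal R=o(1)$.*

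See Supplementary Note 5 for the proof. By (a), even the weaker bound with remainder $\Delta t^4$ is false for Lipschitz RK4-Nets under the single-lag loss. Adding finitely many generic step sizes does not repair it. Parts (b) and (c) show that the exponent $m$ and the scale $1/\Delta t$ in (3) cannot be improved in general.

## Conclusion

When the steps in the loss are rich, the loss of a Runge–Kutta ODE-Net controls its vector field, up to a remainder set by the smoothness of the true system. This holds for Lipschitz networks and real data. It gives an a posteriori bound of the kind asked for in the conclusion of [1].

The result has limitations. The construction of $K$ is effective, but it can give very large values, and the constants are not meant for numerical use. The smallest sufficient set of lags for RK4 is not determined here. The states must sample an open set, and the finite-sample bound allows noise only in the targets. Stiff systems and adaptive solvers are not covered.

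## Methods

### Runge–Kutta Schemes and the Butcher Group

Throughout, $|\cdot|$ is the Euclidean norm, $m\ge1$, $M>0$, and
$$
f\in C^m(\mathbb R^d;\mathbb R^d),\qquad \sup_x\|D^kf(x)\|\le M\quad(0\le k\le m). \tag{4}
$$
For small steps the loss involves $f$ only near $\overline\Omega$. Any $C^m$ field, including a linear one, can therefore be brought into this form by a cutoff.

An $s$-stage tableau $(a_{ij},b_i)$ defines stages and a step by
$$
X_i^g=x+\tau\sum_ja_{ij}\,g(X_j^g),\qquad \Phi^g_\tau(x)=x+\tau\sum_ib_i\,g(X_i^g).
$$
Put $\alpha=\max\{\sum_i|b_i|,\ \max_i\sum_j|a_{ij}|\}$. The stages $X_i^g(x,\tau)$ exist and are unique when $\tau\alpha\operatorname{Lip}(g)<1$. The scheme is *consistent* if $\sum_ib_i=1$, and then $\alpha\ge1$. Implicit schemes are allowed. A fixed number of substeps is itself a Runge–Kutta scheme.

Let $G$ be the set of real vectors indexed by the rooted trees $\mathsf t$ with $|\mathsf t|\le m$ vertices. Each tableau, consistent or not, has a vector of elementary weights in $G$. We use three standard facts; see [13], [14, Theorem 317A and Section 38] and [15, Section III.1].

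**(B1)** Every element of $G$ is the weight vector of some tableau. In particular, schemes of order $m$ exist. Multiplying all entries of a tableau by $n$ multiplies the weight of $\mathsf t$ by $n^{|\mathsf t|}$.

**(B2)** A step with weights $u$, followed by a step of the same size with weights $v$, is a Runge–Kutta step with weights
$$
(uv)(\mathsf t)=u(\mathsf t)+v(\mathsf t)+Q_{\mathsf t}(u,v).
$$
Here $Q_{\mathsf t}$ is a finite sum of monomials $v(\mathsf t_0)u(\mathsf t_1)\cdots u(\mathsf t_k)$ with $k\ge1$, all trees nonempty, and $\sum_i|\mathsf t_i|=|\mathsf t|$. This product makes $G$ a group. Its identity $\mathbf 1$ is the weight vector of the zero tableau.

**(B3)** Under (4), two tableaux with the same element of $G$ give steps for $f$ that differ by at most $C\tau^{m+1}$. A scheme of order $p\le m$ satisfies $|\Phi_\tau^f-\phi_\tau|\le C\tau^{p+1}$. These bounds are uniform in $x$ for small $\tau$. The constant and the threshold for $\tau$ depend only on the tableaux, $m$ and $M$.

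### Error Analysis for Lipschitz ODE-Nets

We begin with the step laws.

**Lemma 1.** *For every $K\ge1$, the following laws are $K$-rich:*

*(a) the uniform law on $\{1,\dots,K\}$, with $N=1$ and $\kappa=1/K$;*

*(b) every law with a nonzero absolutely continuous part;*

*(c) the uniform law on $[1-\delta,1]$, $0<\delta<1$, with $N=\lceil2K/\delta\rceil$ and $\kappa=1/2$.*

See Supplementary Note 1 for the proof.

Now fix a consistent scheme. For an integer $n$, the stage map $x\mapsto X_i^f(x,n\eta)$ is a step of size $\eta$ for the tableau with matrix $(na_{jk})_{j,k}$ and coefficients $(na_{ik})_k$. Let $\gamma_i(n)\in G$ be its weight vector. Fix also an auxiliary scheme of order $m$, and mark its data with hats. In the group algebra $\mathbb R[G]$ of finite formal linear combinations of elements of $G$, put
$$
\mu(n)=\sum_ib_i\,\gamma_i(n),\qquad \hat\mu(n)=\sum_i\hat b_i\,\hat\gamma_i(n).
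$$
Consistency gives $\mu(0)=\hat\mu(0)=\mathbf 1$. The next lemma recovers this value from $K$ consecutive positive steps.

**Lemma 2.** *There is an integer $K\ge1$, depending only on the scheme and $m$, with the following property. For every $N\ge1$ there are $J\le(2N)^K$, signs $\sigma_j=\pm1$, elements $\psi_j\in G$ and integers $n_j\in\{N,\dots,N+K-1\}$ such that*
$$
\sum_{j=1}^J\sigma_j\,\psi_j\,\mu(n_j)=\mathbf 1=\sum_{j=1}^J\sigma_j\,\psi_j\,\hat\mu(n_j). \tag{5}
$$

See Supplementary Note 2 for the proof. Applying (5) to the residual gives the main result.

**Theorem 1.** *Fix a consistent $s$-stage Runge–Kutta scheme and $m\ge1$, and take $K$ from Lemma 2. Let $\nu$ be a $K$-rich law on $(0,\Theta]$ with parameters $N,\kappa$. Put*
$$
C_1=\frac{5(2N)^K}{\kappa},\qquad c=\frac1{8\alpha^2s\,\Theta\,(2N)^K}.
$$
*There are $C_2,\Delta t_0>0$ such that the following holds. Let $0<\Delta t\le\Delta t_0$, let $f$ satisfy (4), let $\Omega$ be bounded and open, and let $1\le q\le\infty$. Then every $g:\mathbb R^d\to\mathbb R^d$ with $\operatorname{Lip}(g)\le c/\Delta t$ satisfies*
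$$
\|g-f\|_{q,\rho}\le C_1\mathcal L_q(g)+C_2\Delta t^m,\qquad \rho=C_2\Delta t\log(1/\Delta t).
$$
*The constant $C_2$ depends only on the scheme, $m,N,\Theta$ and $M$. The threshold $\Delta t_0$ depends also on $d$.*

See Supplementary Note 3 for the proof. The uniform law of the states may be replaced by any density bounded below on $\Omega$, at the cost of a constant factor in $C_1$.

The first consequence is the counterpart of (1). Let $\Omega^+$ be the unit neighborhood of $\Omega$.

**Corollary 1.** *In the setting of Theorem 1, suppose that the scheme has order $p\le m$. Let $\mathcal G$ be a class of fields with Lipschitz constant at most $c/\Delta t$, and put $\mathcal A=\inf_{g\in\mathcal G}\sup_{\Omega^+}|g-f|$. The following hold with $C$ depending only on the scheme, $m,N,\kappa,\Theta$ and $M$.*

*(a) Every $\tilde g\in\mathcal G$ with $\mathcal L_q(\tilde g)\le\inf_{\mathcal G}\mathcal L_q+\varepsilon$ satisfies*
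$$
\|\tilde g-f\|_{q,\rho}\le C(\Delta t^p+\varepsilon+\mathcal A).
$$

*(b) Suppose that the fields in $\mathcal G$ are bounded by $M$, and let $B\ge(\alpha+1)M$. We observe $n$ independent copies of $(x,\tau,y)$, where $x$ and $\tau=\theta\Delta t$ are as in (2), and*
$$
y=\phi_\tau(x)+\tau\zeta,\qquad \mathbb E[\zeta\mid x,\tau]=0,\qquad|\zeta|\le B.
$$
*Suppose that $H$ balls of radius $B/(\alpha n)$, centered in $\mathcal G$, cover $\mathcal G$ in the supremum norm on $\Omega^+$. Let $\tilde g$ minimize the sample mean of $|\Phi_\tau^g(x)-y|^2/\tau^2$ over $\mathcal G$ to within $\varepsilon^2$. Then for $0<\beta<1$, with probability at least $1-\beta$,*
$$
\|\tilde g-f\|_{2,\rho}\le C\Big(\Delta t^p+\varepsilon+\mathcal A+B\sqrt{\log(2H/\beta)/n}\Big).
$$

The second consequence concerns the convergence test. Fix an initial state and a time $T$. Let $\mathrm{Error}(h)$ be the distance at time $T$ between the true trajectory and the trajectory computed from $g$ by a consistent Runge–Kutta scheme with step $h$.

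**Corollary 2.** *In the setting of Theorem 1, put*
$$
b=\frac{e^{MT}-1}{M}\big(C_1\mathcal L_\infty(g)+C_2\Delta t^m\big).
$$
*If the closed $b$-neighborhood of the true trajectory on $[0,T]$ lies in $\Omega_\rho$, then $\lim_{h\to0}\mathrm{Error}(h)\le b$.*

Both corollaries are proved in Supplementary Note 4. The corresponding bound in [1, Corollary 2] is for scalar linear models and has an additive term of order $\Delta t^p$.

## Supplementary Note 1: Rich step laws

**Proof of Lemma 1.** For (a), take $z=1$.

For (b), choose $\beta>0$ and a Borel set $E\subset(0,\Theta]$ of positive length such that $\nu$ dominates $\beta$ times Lebesgue measure on $E$. Put
$$
E'=\bigcap_{n=N}^{N+K-1}\frac Nn\,E.
$$
The $K$ dilation factors tend to $1$ as $N\to\infty$. Dilation is continuous in $L^1$, so $|E'|>0$ for large $N$. Let $Nz$ be uniform on $E'$. Each $nz$ then takes values in $E$ and has density at most $1/|E'|$. Hence $\kappa=\beta|E'|$ works.

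For (c), use this construction with $E=[1-\delta,1]$ and $\beta=1/\delta$. Then $E'=[1-\delta,\,N/(N+K-1)]$ has length at least $\delta-K/N\ge\delta/2$. ∎

## Supplementary Note 2: Extrapolation in the Butcher group

**Proof of Lemma 2.**

*Step 1: polynomial sequences.* Let $P$ be the set of sequences $\gamma:\mathbb Z\to G$ such that, for every tree $\mathsf t$, the coordinate $\gamma(n)(\mathsf t)$ is a polynomial in $n$ of degree at most $|\mathsf t|$. By (B2), $P$ is closed under pointwise products. It is closed under inverses by induction on $|\mathsf t|$, because
$$
u^{-1}(\mathsf t)=-u(\mathsf t)-Q_{\mathsf t}(u,u^{-1}).
$$
Thus $P$ is a group, and the shift $(S\gamma)(n)=\gamma(n+1)$ is an automorphism of it. By (B1), all $\gamma_i$ and $\hat\gamma_i$ belong to $P$. We regard $\mu$ and $\hat\mu$ as elements of $\mathbb R[P]$.

For $1\le k\le m$ and $-1\le l\le k$, let $P_{k,l}$ consist of the $\gamma\in P$ whose coordinates vanish for $|\mathsf t|<k$ and have degree at most $l$ for $|\mathsf t|=k$. Degree $-1$ means the zero polynomial. These sets are invariant under $S$. Moreover, $P_{1,1}=P$, $P_{k,-1}=P_{k+1,k+1}$ for $k<m$, and $P_{m,-1}=\{\mathbf 1\}$.

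For $l\ge0$, send $\gamma\in P_{k,l}$ to the vector of coefficients of $n^l$ in its coordinates with $|\mathsf t|=k$. This map turns products into sums, because $Q_{\mathsf t}$ involves only smaller trees, whose coordinates vanish. Its kernel is $P_{k,l-1}$, and its value is unchanged by $S$. Relabeling, we obtain a finite chain of $S$-invariant subgroups
$$
P=P_0\supset P_1\supset\dots\supset P_{j_*}=\{\mathbf 1\},
$$
and homomorphisms $\chi_j$ from $P_j$ to additive groups, with
$$
\ker\chi_j=P_{j+1},\qquad \chi_j(S\gamma)=\chi_j(\gamma). \tag{6}
$$

*Step 2: differencing.* Extend $S$ linearly to $\mathbb R[P]$. For $u\in P$, define the linear operator
$$
D_u\xi=u\,(S\xi)-\xi.
$$
We claim that every $\xi\in\mathbb R[P_j]$ is annihilated by a finite product of operators $D_u$ with $u\in P_j$. We use downward induction on $j$. For $j=j_*$, the operator $D_{\mathbf 1}$ suffices.

Assume the claim for $j+1$, and let $0\ne\xi\in\mathbb R[P_j]$. The support of $\xi$ meets finitely many fibers of $\chi_j$. Write the part of $\xi$ in one such fiber as $\gamma\xi'$, with $\gamma\in P_j$ and $\xi'\in\mathbb R[P_{j+1}]$. Choose $v_1,\dots,v_l\in P_{j+1}$ with $D_{v_l}\cdots D_{v_1}\xi'=0$, and put
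$$
u_i=\gamma\,v_i\,(S\gamma)^{-1}.
$$
By (6), $u_i\in P_{j+1}$. For every $\xi''\in\mathbb R[P]$ we have $D_{u_i}(\gamma\xi'')=\gamma D_{v_i}\xi''$. Hence $D_{u_l}\cdots D_{u_1}$ annihilates $\gamma\xi'$.

Also by (6), each $D_{u_i}$ maps an element supported in one fiber of $\chi_j$ to an element supported in the same fiber. So the support of $D_{u_l}\cdots D_{u_1}\xi$ meets fewer fibers than the support of $\xi$. Repeating this finitely many times proves the claim.

Apply the claim to obtain a product $\Pi_1$ with $\Pi_1\mu=0$, and then a product $\Pi_2$ with $\Pi_2\Pi_1\hat\mu=0$. The product
$$
\Pi_2\Pi_1=D_{u_K}\cdots D_{u_1}
$$
annihilates both $\mu$ and $\hat\mu$. This defines $K$, independently of $N$.

*Step 3: solving the recurrence.* Let $\xi_0$ be either $\mu$ or $\hat\mu$, and put $\xi_{k+1}=D_{u_{k+1}}\xi_k$, so that $\xi_K=0$. Evaluation at $n$ is an algebra homomorphism $\mathbb R[P]\to\mathbb R[G]$. It gives
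$$
\xi_k(n)=u_{k+1}(n)\,\xi_k(n+1)-\xi_{k+1}(n). \tag{7}
$$

Start from $\xi_0(0)=\mathbf 1$ and substitute (7) repeatedly, stopping a term when $n=N$ or $k=K$. Terms with $k=K$ vanish. The others have the form $\pm\psi\,\xi_k(N)$ with $\psi\in G$ and $k<K$. Such a term is determined by the values of $n\in\{0,\dots,N-1\}$ at which the index $k$ was raised. There are therefore at most $N^k$ terms for each $k$.

Next solve (7) for $\xi_{k+1}(n)$. By induction, $\xi_k(N)$ is a sum of $2^k$ terms $\pm\psi\,\xi_0(N+i)$ with $0\le i\le k$. Altogether we obtain at most $\sum_{k<K}(2N)^k\le(2N)^K$ terms. Their signs, group elements and arguments depend only on $u_1,\dots,u_K$ and $N$, so they are the same for $\mu$ and $\hat\mu$. This proves (5). ∎

## Supplementary Note 3: The loss controls the vector field

We first compare the stages of two fields.

**Lemma 3.** *Let $g,\bar g$ have Lipschitz constants $L,\bar L$, with $\alpha^2\tau\max(L,\bar L)\le1/8$. Fix $x$, and put $D=\max_i|(g-\bar g)(X_i^{\bar g})|$. For a consistent scheme,*
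$$
\Big|\sum_ib_i\,g(X_i^g)-\sum_ib_i\,g(X_i^{\bar g})\Big|\le2\alpha^2L\tau D, \tag{8}
$$
$$
|r_g(x,\tau)-r_{\bar g}(x,\tau)|\le2\alpha D, \tag{9}
$$
$$
|g(x)-f(x)|\le2|r_g(x,\tau)|+3M. \tag{10}
$$

**Proof.** Put $\delta=\max_i|X_i^g-X_i^{\bar g}|$. Subtracting the stage equations gives $\delta\le\tau\alpha(L\delta+D)$. Thus $\delta\le2\tau\alpha D$, which proves (8). The left side of (9) is at most $2\alpha^2L\tau D+\alpha D\le2\alpha D$.

In the same way, $\max_i|X_i^g-x|\le2\tau\alpha|g(x)|$. By consistency,
$$
\Big|\sum_ib_i\,g(X_i^g)-g(x)\Big|\le2\alpha^2L\tau|g(x)|\le\tfrac14|g(x)|.
$$
The sum equals $r_g+(\phi_\tau(x)-x)/\tau$, which has norm at most $|r_g|+M$. Hence $|g(x)|\le2|r_g|+2M$, and (10) follows. ∎

**Proof of Theorem 1.** Put $e=g-f$ and $L=\operatorname{Lip}(g)$. Below, $C$ and $R_0$ depend only on the scheme, $m,N,\Theta$ and $M$. We take $\Delta t_0\le1/2$ small enough for the finitely many uses of (B3) below, and so that $\alpha^2\Theta M\Delta t_0\le1/8$. Together with the choice of $c$, this makes Lemma 3 applicable to $g$ and $f$ for all $\tau\le\Theta\Delta t$.

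Let $z$ be the random variable of Definition 1, and put $\eta=z\Delta t$. Take the identity (5). Almost surely, $\eta\le n_j\eta\le\Theta\Delta t$ for all $j$. By (B1), fix a tableau with weights $\psi_j$, and let $\Psi_j$ be its step of size $\eta$ for the field $f$. Define
$$
\Xi_{ji}(x)=X_i^f(\Psi_j(x),n_j\eta),\qquad
\hat\Xi_{ji}(x)=\hat X_i^f(\Psi_j(x),n_j\eta).
$$
By (B2), these are Runge–Kutta steps of size $\eta$ for $f$, with weights $\psi_j\gamma_i(n_j)$ and $\psi_j\hat\gamma_i(n_j)$. None of these maps depends on $g$.

*Step 1: the extrapolation formula.* Every Lipschitz function $F$ satisfies
$$
\Big|\sum_{j,i}\sigma_jb_i\,F(\Xi_{ji}(x))-F(x)\Big|\le C\operatorname{Lip}(F)\,\eta^{m+1}. \tag{11}
$$
To see this, group the pairs $(j,i)$ according to the element $\psi_j\gamma_i(n_j)\in G$. Within each class, replace all the maps $\Xi_{ji}$ by one representative, and use the identity map for the class of $\mathbf 1$. By (B3), the total change is at most $C\operatorname{Lip}(F)\eta^{m+1}$. By (5), the coefficients $\sigma_jb_i$ sum to one over the class of $\mathbf 1$, and to zero over every other class. This proves (11). The same argument proves it with $\hat b_i$ and $\hat\Xi_{ji}$.

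*Step 2: a pointwise estimate.* Apply (8) with $\bar g=f$ at the state $\Psi_j(x)$ and step $n_j\eta$. Approximate the true flow by the auxiliary scheme of order $m$. This gives
$$
\Big|r_g(\Psi_j(x),n_j\eta)-\sum_ib_i\,g(\Xi_{ji}(x))+\sum_i\hat b_i\,f(\hat\Xi_{ji}(x))\Big|
\le2\alpha^2c\,\Theta\sum_i|e(\Xi_{ji}(x))|+C\Delta t^m.
$$
Sum the expressions inside the absolute value over $j$, with signs $\sigma_j$. Use (11) for $F=g$ and its hatted version for $F=f$. Since $(L+M)\eta^{m+1}\le C\Delta t^m$, we obtain
$$
|e(x)|\le\sum_j|r_g(\Psi_j(x),n_j\eta)|+2\alpha^2c\,\Theta\sum_{j,i}|e(\Xi_{ji}(x))|+C\Delta t^m. \tag{12}
$$

*Step 3: integration.* Let $\Xi$ be any of the maps $\Psi_j$, $\Xi_{ji}$. It is a step for $f$ with one of finitely many fixed tableaux. For small $\Delta t$, its stage equations and their derivatives in $x$ show that $\Xi$ is $C^1$, with
$$
|\Xi(x)-x|\le R_0\Delta t,\qquad\|D\Xi(x)-I\|\le R_0\Delta t.
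$$
Decrease $\Delta t_0$ so that $dR_0\Delta t_0\le1/2$. Then $\Xi$ is injective, its Jacobian determinant is at least $(1-R_0\Delta t)^d\ge1/2$, and it maps $\Omega_{(k+1)R_0\Delta t}$ into $\Omega_{kR_0\Delta t}$ for every $k\ge0$. A change of variables gives
$$
\|F\circ\Xi\|_{q,(k+1)R_0\Delta t}\le2\|F\|_{q,kR_0\Delta t}. \tag{13}
$$

Put $E_k=\|e\|_{q,kR_0\Delta t}$. Take the $L^q$ norm of (12) jointly in $x\in\Omega_{(k+1)R_0\Delta t}$ and $z$. The law of $n_jz$ is dominated by $\nu/\kappa$, so by (13) each residual term contributes at most $2\mathcal L_q(g)/\kappa$. The double sum has $sJ$ terms, and $4\alpha^2c\,\Theta sJ\le1/2$ by the choice of $c$. Hence
$$
E_{k+1}\le\frac{2J}\kappa\mathcal L_q(g)+\frac12E_k+C\Delta t^m. \tag{14}
$$

*Step 4: iteration.* By (10), $E_0\le2\mathcal L_q(g)+3M$. Iterating (14) gives
$$
E_k\le\frac{4J}\kappa\mathcal L_q(g)+2C\Delta t^m+2^{-k}\big(2\mathcal L_q(g)+3M\big).
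$$
Take $k=\lceil m\log_2(1/\Delta t)\rceil$, so that $2^{-k}\le\Delta t^m\le1/2$. The coefficient of the loss is at most $4J/\kappa+1\le C_1$. Finally, choose $C_2\ge2C+3M$ large enough that $kR_0\le C_2\log(1/\Delta t)$. ∎

## Supplementary Note 4: Trained models and the convergence test

**Proof of Corollary 1.** The stages of any field bounded by $M$, started in $\Omega$, stay in $\Omega^+$, because $\alpha\Theta M\Delta t\le1/8$. By (9) and (B3),
$$
\inf_{\mathcal G}\mathcal L_q\le\mathcal L_q(f)+2\alpha\mathcal A\le C\Delta t^p+2\alpha\mathcal A. \tag{15}
$$
Theorem 1 now gives (a).

For (b), we use a standard covering argument. Put
$$
Z_g=|r_g-\zeta|^2-|\zeta|^2=|r_g|^2-2\langle r_g,\zeta\rangle,
$$
and let $\bar Z_g$ be its sample mean. The training objective differs from $\bar Z_g$ by a term independent of $g$. Since $|r_g|\le(\alpha+1)M\le B$,
$$
\mathbb EZ_g=\mathcal L_2(g)^2,\qquad|Z_g|\le3B^2,\qquad\mathbb EZ_g^2\le9B^2\mathcal L_2(g)^2.
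$$
Let $\ell=\log(2H/\beta)$. By Bernstein's inequality and a union bound, with probability at least $1-\beta$ all $H$ centers satisfy
$$
|\bar Z_g-\mathcal L_2(g)^2|\le\sqrt{\frac{18B^2\mathcal L_2(g)^2\ell}{n}}+\frac{4B^2\ell}n
\le\frac12\mathcal L_2(g)^2+\frac{13B^2\ell}n.
$$
By (9), replacing $g\in\mathcal G$ by a nearest center changes $r_g$ by at most $2B/n$. It therefore changes $Z_g$ by at most $8B^2/n$. On the same event, every $g\in\mathcal G$ thus satisfies
$$
|\bar Z_g-\mathcal L_2(g)^2|\le\tfrac12\mathcal L_2(g)^2+V,\qquad V=(13\ell+20)B^2/n.
$$
Since $\bar Z_{\tilde g}\le\bar Z_g+\varepsilon^2$ for all $g\in\mathcal G$, it follows that
$$
\mathcal L_2(\tilde g)^2\le3\inf_{\mathcal G}\mathcal L_2^2+2\varepsilon^2+4V.
$$
Combining this with (15) and Theorem 1 proves (b). ∎

**Proof of Corollary 2.** Let $x(t)$ be the true trajectory, and let $y(t)$ solve $\dot y=g(y)$ with the same initial state. Since $g$ is Lipschitz, the numerical solutions converge to $y$ as $h\to0$. Thus $\mathrm{Error}(h)\to|y(T)-x(T)|$.

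While $y(t)\in\Omega_\rho$, Theorem 1 with $q=\infty$ and the continuity of $g-f$ give
$$
|\dot y-\dot x|\le|f(y)-f(x)|+|g(y)-f(y)|\le M|y-x|+C_1\mathcal L_\infty(g)+C_2\Delta t^m.
$$
By Grönwall's inequality, $|y(t)-x(t)|\le b$ up to the earlier of $T$ and the first exit time from $\Omega_\rho$. The hypothesis on the trajectory then rules out an exit. ∎

## Supplementary Note 5: Linear systems and the limiting examples

**Proof of Proposition 1.** Put $r(\tau)=(R(\tau W)-e^{\tau A})/\tau$, extended continuously by $r(0)=W-A$. Since $\deg R\le s$, the function $r$ is a matrix polynomial of degree at most $s-1$, minus
$$
\sum_{k\ge0}\frac{\tau^{s+k}A^{s+k+1}}{(s+k+1)!}.
$$

Take any $s+1$ distinct nodes in $[0,\Theta\Delta t]$. The divided difference of $\tau^{s+k}$ at these nodes equals $1$ for $k=0$. In general it lies between $0$ and $\binom{s+k}k(\Theta\Delta t)^k$. The divided difference of $r$ therefore has the form
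$$
-\frac{A^{s+1}}{(s+1)!}(I+E),\qquad
\|E\|\le\sum_{k\ge1}\frac{s+1}{s+k+1}\,\frac{(\Theta\Delta t\|A\|)^k}{k!}\le\frac12.
$$
Comparing two sets of nodes gives
$$
\|r[0,\tau_1,\dots,\tau_s]\|\le3\,\|r[\tau_0,\dots,\tau_s]\|\le C\Delta t^{-s}\max_j\|r(\tau_j)\|.
$$

Let $\ell_1,\dots,\ell_s$ be the Lagrange polynomials for $\tau_1,\dots,\tau_s$. The interpolation formula reads
$$
r(0)=\sum_{j=1}^s\ell_j(0)\,r(\tau_j)+(-1)^s\tau_1\cdots\tau_s\,r[0,\tau_1,\dots,\tau_s].
$$
The numbers $\ell_j(0)$ depend only on $\theta_1,\dots,\theta_s$, and the result follows. ∎

**Proof of Proposition 2.** Parts (a) and (b) use oscillatory fields, in the spirit of the aliasing example in [7]. In each part, fix a proposed constant $C>0$.

(a) For $\xi>0$, put $\omega=8\xi/\Delta t^2$ and
$$
f(x)=(1,x_1,0),\qquad I(x)=x_2-\tfrac12x_1^2,\qquad
g(x)=f(x)+\big(0,0,\omega^{-1}\cos(\omega I(x))\big).
$$
Multiply both fields by a fixed smooth cutoff with compact support that equals one near $\overline\Omega$. Then $\operatorname{Lip}(g)$ is bounded uniformly in $\omega\ge1$.

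RK4 integrates the first two components exactly. Its four stages have first two coordinates
$$
(x_1,x_2),\quad
\big(x_1+\tfrac\tau2,\,x_2+\tfrac{\tau x_1}2\big),\quad
\big(x_1+\tfrac\tau2,\,x_2+\tfrac{\tau x_1}2+\tfrac{\tau^2}4\big),\quad
\big(x_1+\tau,\,x_2+\tau x_1+\tfrac{\tau^2}2\big).
$$
The values of $I$ there are $I$, $I-\tau^2/8$, $I+\tau^2/8$ and $I$. With the coefficients $\frac16,\frac13,\frac13,\frac16$, we obtain
$$
r_g(x,\theta\Delta t)=\frac{1+2\cos(\xi\theta^2)}3\,\big(g(x)-f(x)\big).
$$

By Kronecker's theorem, we can fix $\xi$ so that $\xi\theta^2$ is as close as we wish to $2\pi/3$ modulo $2\pi$, simultaneously for all $\theta$ in the support of $\nu$. In particular, we can arrange $C\mathcal L_2(g)\le1/(2\omega)$. On the other hand, $\omega\|g-f\|_{2,\rho}\to1/\sqrt2$ as $\Delta t\to0$. Since $1/\omega=\Delta t^2/(8\xi)$, a remainder $o(\Delta t^2)$ is impossible. For a point mass, the choice $\xi\theta^2=2\pi/3$ gives zero loss.

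(b) Put $\omega=\xi/\Delta t$, $f(x)=(1,\omega^{-m}\cos\omega x_1)$ and $g=(1,0)$. For $\omega\ge1$, condition (4) holds with $M=2$. Every consistent scheme integrates $g$ exactly, so
$$
|r_g(x,\tau)|=\frac{\omega^{-m}}\tau\Big|\int_0^\tau\cos\omega(x_1+t)\,\mathrm dt\Big|
\le\omega^{-m}\min\Big(1,\frac2{\xi\theta}\Big),\qquad\tau=\theta\Delta t.
$$
By dominated convergence, we can fix $\xi$ so large that $C\mathcal L_2(g)\le\omega^{-m}/2$. But $\omega^m\|g-f\|_{2,\rho}\to1/\sqrt2$, and $\omega^{-m}=\xi^{-m}\Delta t^m$. So a remainder $o(\Delta t^m)$ is impossible.

(c) For $0<\delta<1/32$, let $F$ be the $1$-periodic trapezoidal function that vanishes outside $[0,1/8]+\mathbb Z$ and equals one on $[\delta,1/8-\delta]+\mathbb Z$. Put $g(x)=F(x/\Delta t)$, so that $\operatorname{Lip}(g)=1/(\delta\Delta t)$. With $y=x/\Delta t$,
$$
r_g(x,\theta\Delta t)=F\big(y+\tfrac12\theta F(y)\big).
$$
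This vanishes when $F(y)=0$. It also vanishes when $F(y)=1$, because the argument then lies in $[1/4,5/8]+\mathbb Z$. Elsewhere it is at most one. As $\Delta t\to0$, we therefore have
$$
\limsup\mathcal L_2(g)^2\le2\delta,\qquad\liminf\|g\|_{2,\rho}^2\ge\tfrac18-2\delta\ge\tfrac1{16}.
$$
Fix $\delta$ with $C\sqrt{2\delta}<1/4$. For small $\Delta t$ we have $\Lambda(\Delta t)\ge1/\delta$, so $g$ is allowed and violates the proposed bound. ∎
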